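# Accuracy versus Robustness in Distributed Consensus of Uncertain Agents: The Optimal Trade-off up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant, how much robustness a consensus algorithm must give up for accuracy. The agents are scalar integrators that share a clock and observe only disturbed measurements of their own and their neighbours' states. The network is a fixed strongly connected digraph, or a switching digraph that preserves a weighted average and is strongly connected over windows of known length. Among all deterministic causal protocols whose disturbance-free limit has relative error at most $\eta\le 1/2$, the least asymptotic gain from disturbance to disagreement is of order $\min\{D,1/\eta\}$. Here $D$ is the undirected diameter of the graph of recurring links. More generally, the least gain is given by a geometric constant of the set of values on which the agents can agree. It is attained by an exponentially convergent algorithm that knows neither the network size nor a disturbance bound. The drift of this algorithm is at most an absolute multiple of the disturbance size. In contrast, every linear law that averages on all rings can be driven to infinity by an arbitrarily small disturbance.

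## I. Introduction

Disturbances harm a consensus network in two ways. They pull the agents apart, and they carry the whole group away from the value it was meant to compute. Input-to-state stability results such as [2], [3] bound the first effect only, and for linear local feedback that effect can grow with the network [4]. The second effect, drift, is usually handled by assuming noise statistics [5] or a known disturbance bound [6]. The closest result without such assumptions is due to Shi, Tesi and De Persis [7]. On fixed undirected graphs their scheme keeps the states bounded under noise of unknown size. However, it guarantees only approximate agreement even without noise, and its state bound deteriorates as the tolerance is reduced.

Zamani, Shames and Ugrinovskii [1] asked for more: exact average consensus without disturbances, and convergence near the average with them, using no information about the disturbances. Their linear filter-based algorithm does not remove drift. On a regular graph, equal constant input disturbances send all its states to infinity, so the bound in [1, Theorem 2] can concern only the distance from agreement. They also observed that tuning for accuracy worsens robustness, and that the same conflict appears in unrelated algorithms. They left the relation between accuracy, robustness and rate for future work.

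We show that the conflict belongs to the measurement model, and we compute its size. Let $\Sigma$ be the set of values on which the agents can agree. Let $\kappa_\Sigma(D)$ be the largest possible ratio between the distance covered by a $D$-step walk in $\Sigma$ and its longest step. In the model of Section II we prove the following.

* Every deterministic protocol has asymptotic disagreement gain at least $\kappa_\Sigma(D)$, even if it is designed for the given network.
* For every closed $\Sigma$ containing $0$ and another point, one algorithm has gain at most $640\,\kappa_\Sigma(D)$ on all networks with a given connectivity window. It converges exponentially, its bias is within a constant factor of the least that $\Sigma$ allows, and its drift is bounded independently of the network.

The case $\Sigma=\mathbb R$ meets the objective of [1], also on switching digraphs. Geometric grids give the law $\min\{D,1/\eta\}$. A protocol whose gain stays bounded on all rings can agree there only on a set of Hausdorff dimension less than one.

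Several ingredients have precedents. Zooming quantizers are used for averaging in [8], and for stabilization under disturbances of unknown size in [9]. Average-preserving quantized updates appear in [10], and averaging without knowledge of the network size is studied in [11]. Signalling through the motion of a plant is used in [12]. Adapting to an unknown noise level by consistency across scales is the idea of Lepskii's method [13]. The lower bound is an indistinguishability argument of the kind used in clock synchronization [14].

Section II states the problem. Sections III–V construct the algorithm, and Section VI analyses it. Section VII proves the limitations, Section VIII gives examples, and Section IX concludes.

## II. Robust Consensus Formulation

There are $N\ge2$ agents. Time is divided into *rounds* $[4n,4n+4)$, $n=0,1,\dots$; the number 4 only fixes the time unit. During round $n$, agent $i$ observes a set $\mathcal N_i(n)$ of other agents, with weights $a_{ij}(n)>0$. We call $(i,j)$ a *link* if $j\in\mathcal N_i(n)$, and write
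$$(L(n)x)_i=\sum_{j\in\mathcal N_i(n)}a_{ij}(n)(x_j-x_i).$$

**Assumption 1.** The links of any $B$ consecutive rounds form a strongly connected digraph. There is a positive vector $\omega$ with $\omega^\top\mathbf 1=1$ and $\omega^\top L(n)=0$ for all $n$. There are $\mu,\Delta>0$ such that $\omega_ia_{ij}(n)\ge\mu$ on every link and $\sum_ja_{ij}(n)\le\Delta$.

Every fixed strongly connected digraph qualifies, with $B=1$. For balanced graphs, fixed or switching, $\omega=\mathbf 1/N$. The target value is $x^*=\omega^\top x(0)$.

A link is *recurring* if it is present in infinitely many rounds. Let $d(i,j)$ be the distance in the graph of recurring links, with directions ignored, and let $D=\max_{i,j}d(i,j)$.

The dynamics and measurements are those of [1], with the known coefficients absorbed into the disturbances:
$$\dot x_i=u_i+\delta_i,\qquad y_{ii}=x_i+\epsilon_{ii},\qquad y_{ij}=x_j+\epsilon_{ij}\quad(j\in\mathcal N_i(n)).\tag{1}$$
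There is no other communication. Let $w$ collect all the disturbances, which are locally integrable, with $\epsilon_{ij}=0$ while the link is absent.

For a time interval $J$, let $|w|_J$ be the supremum of $|\int_I f|$ over all components $f$ of $w$ and all intervals $I\subset J$ of length at most 1. Put
$$|w|_t=|w|_{[0,t]},\qquad |w|_{\lim}=\lim_{s\to\infty}|w|_{[s,\infty)}.$$
For every $p\in[1,\infty]$, $|w|_t$ is at most the largest $L_p$ norm of a component. Disturbances of finite energy have $|w|_{\lim}=0$.

A *protocol* gives each $u_i$ as a deterministic causal function of the measurements of agent $i$, in such a way that (1) has unique solutions. In the lower bound of Theorem 2 this function may also depend on $i$, on $x_i(0)$ and on the entire graph sequence.

A value $\sigma$ is *attainable* if some disturbance-free solution converges to $\sigma\mathbf 1$. The *gain* of a protocol on a network is the infimum of all $\gamma$ such that
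$$\limsup_{t\to\infty}\max_{i,j}|x_i(t)-x_j(t)|\le\gamma\,|w|_{\lim}\tag{2}$$
for all initial states and disturbances. For a set $\Sigma\subset\mathbb R$ with at least two points, define
$$\kappa_\Sigma(d)=\sup\frac{|\sigma_d-\sigma_0|}{\max_{1\le r\le d}|\sigma_r-\sigma_{r-1}|},\tag{3}$$
where the supremum is over nonconstant sequences $\sigma_0,\dots,\sigma_d$ in $\Sigma$. This quantity is nondecreasing in $d$, and $1\le\kappa_\Sigma(d)\le d$.

In Sections III–VI we fix a closed set $\Sigma$ containing $0$ and at least one other point. The agents know $\Sigma$, $B$, the time and their own current weights. They do not know $N$, $\omega$, $\mu$, $\Delta$ or anything about $w$. They have no identifiers and need not recognize a neighbour from one round to the next.

## III. Decoupled Signalling Design

In round 0, agent $i$ applies no control and records $\xi_i=\int_0^1y_{ii}\,dt$. Thus $|\xi_i-x_i(0)|\le2|w|_1$.

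Every later round consists of two *slots* of length 2. In each slot the agent has a set-point $v_i$.

* In the first half of the slot it applies the constant input $u_i=v_i-\bar y_{ii}$, where $\bar y_{ii}$ is the mean of $y_{ii}$ over the preceding unit interval.
* In the second half it applies $u_i=0$ and records the mean $\bar y_{ij}$ of each measurement.

The agent has a *level* $k_i\in\mathbb Z\cup\{-\infty\}$, a centre $c_i$ and a bit $q_i$, all specified below. Its two set-points in a round are
$$c_i\qquad\text{and}\qquad c_i+(2q_i-1)2^{k_i}.\tag{4}$$
An observer subtracts its first record of a neighbour from the second and obtains a number $g$. It decodes the bit as 1 if $g>0$, and as 0 otherwise. It decodes the level as the integer $\hat k$ with $\frac34 2^{\hat k}\le|g|<\frac32 2^{\hat k}$, or as $-\infty$ if $g=0$.

Given a disturbance bound $\rho$, call a level $k$ *clean* if $2^k>40\rho$. This notion is used only in the analysis.

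**Lemma 1.** *Suppose $|w|_{[t_0,\infty)}\le\rho$. The following hold in all slots and rounds that start at time $t_0+1$ or later.*

*(i) Every record satisfies $|\bar y_{ij}-v_j|\le5\rho$. If the set-points of an agent lie in an interval from some slot on, then after that slot its state stays within $7\rho$ of the interval.*

*(ii) Let $k$ be clean. If $k_j=k$, the level and bit of agent $j$ are decoded correctly. If $k_j<k$, its decoded level is less than $k$.*

*Proof.* At the start of a slot, $|x_j-\bar y_{jj}|\le2\rho$. During the first half, $x_j$ therefore stays within $3\rho$ of the segment joining its starting point to $v_j$, and it ends within $3\rho$ of $v_j$. During the second half it stays within $4\rho$ of $v_j$. This gives (i).

It follows that $g$ has error at most $10\rho<2^k/4$. If $k_j=k$, then $g$ has the right sign and $\frac342^k<|g|<\frac542^k$. If $k_j<k$, then $|g|<\frac342^k$. ∎

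## IV. Minimum-Level Filtering

For every integer $k\ge k_i$, agent $i$ stores a *label* $c_i^k\in2^k\mathbb Z$ and an *estimate* $z_i^k$. The algorithm maintains
$$|z_i^k-c_i^k|\le0.6\cdot2^k,\qquad \operatorname{dist}(c_i^k,\Sigma)\le0.7\cdot2^k,\qquad |c_i^k-c_i^{k+1}|\le2^k.\tag{5}$$
Initially $k_i$ is the least integer with $2^{k_i}\ge2|\xi_i|$, and $c_i^k=0$, $z_i^k=\xi_i$ for all $k\ge k_i$. If $\xi_i=0$, then $k_i=-\infty$. At any time only finitely many entries differ from these initial values.

The centre in (4) is $c_i=c_i^{k_i}$, or $0$ at level $-\infty$. By (5), $|c_i-c_i^k|\le2^k-2^{k_i}$ for $k\ge k_i$. Hence both set-points satisfy
$$|v_i-c_i^k|\le2^k\qquad\text{for every }k\ge k_i.\tag{6}$$

At the end of a round, agent $i$ calls a level $k\ge k_i$ *consistent* if, for every current neighbour with first record $y$ and decoded level $\hat k$,
$$\boxed{\ \hat k\le k,\qquad |y-c_i^k|\le2^{k+1},\qquad \hat k=k\ \Rightarrow\ |y-c_i^k|\le2^{k-1}.\ }\tag{7}$$
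All sufficiently high levels are consistent. The agent moves to the least consistent level and discards its entries below that level. If its level increases, we say that it *climbs*. An agent at level $-\infty$ stays there only if all its records of neighbours are zero.

## V. Refinement of the Estimates

An agent lowers its level only at the end of an *epoch*. Rounds $1,2,\dots$ are grouped into *blocks* of $B$ rounds, and blocks are grouped into epochs. Epoch $e=1,2,\dots$ has the parameter $\ell=2^\nu$, where $64^\nu$ is the largest power of 64 dividing $e$.

Rule (7) is applied after every round. During an epoch an agent may become *marked*. It then sends the bit 0 and skips the remaining steps of that epoch, while still applying (7). Marks are cleared when an epoch begins. An epoch has four steps.

**1. Assembly.** For $\ell$ blocks the agent sends the bit 0. It is marked if its level at the end of this step is $-\infty$, or if it climbs later in the epoch. Let $k$ be its level at the end of this step.

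**2. Averaging.** The agent sets $s_i=2^{1-k}(z_i^k-c_i^k)\in[-1.2,1.2]$ and performs $2\ell^4$ *sweeps*. A sweep has one block for each threshold $\theta\in\ell^{-1}\mathbb Z\cap[-2,2]$, in increasing order. Throughout that block the agent sends $q_i=1$ if $s_i\ge\theta$, and $q_i=0$ otherwise. With $\hat q_{ij}(n)$ denoting the decoded bits, it updates at the end of the sweep:
$$s_i\leftarrow s_i+\ell^{-4}F_i,\qquad F_i=\sum_{n\text{ in the sweep}}\ \sum_{j\in\mathcal N_i(n)}a_{ij}(n)\big(\hat q_{ij}(n)-q_i(n)\big).\tag{8}$$

**3. Polling.** There are two polls, for $\theta=-1/2$ and $\theta=1/2$, each lasting $\ell+1$ blocks. The agent starts a poll with the bit 1 if $s_i\ge\theta$, and with 0 otherwise. It changes its bit to 1 on decoding a 1. It is marked if its bit changes in the last block of a poll. Let $m_i\in\{-1,0,1\}$ be the sum of its two final bits, minus 1.

**4. Descent.** After the last application of (7), an unmarked agent with $|s_i-m_i|\le0.6$ moves to level $k-1$. Put $c=c_i^k+2^{k-1}m_i$.

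* If $\operatorname{dist}(c,\Sigma)\le0.7\cdot2^{k-1}$, it sets $c_i^{k-1}=c$ and $z_i^{k-1}=c_i^k+2^{k-1}s_i$.
* Otherwise it *redirects*. It takes $z_i^{k-1}$ to be the point of $\Sigma$ nearest to $c_i^k$, and $c_i^{k-1}$ to be the point of $2^{k-1}\mathbb Z$ nearest to $z_i^{k-1}$. Ties go to the smaller point.

Both cases preserve (5), whatever the disturbances are. The first case is immediate. In the second, $|z_i^{k-1}-c_i^k|\le1.4\cdot2^{k-1}$, so the new label differs from $c_i^k$ by at most $2^{k-1}$.

## VI. Convergence Results

Define
$$\ell_0=\max\{80N,\ 5B\Delta,\ 6400N^2/\mu\},\qquad \tau=120B(2\ell_0)^6.$$
An epoch is *long* if $\ell\ge\ell_0$. The agents do not know which epochs are long.

**Theorem 1.** *Under Assumption 1, the algorithm of Sections III–V has the following properties for every initial state.*

*(a) If $w=0$, there is $x^\circ\in\Sigma$ such that, for all $i$ and $t$,*
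$$|x_i(t)-x^\circ|\le32\cdot2^{-t/\tau}\|x(0)\|_\infty,\qquad |x^\circ-x^*|\le26\operatorname{dist}(x^*,\Sigma).$$
*In particular, the set of attainable values is exactly $\Sigma$.*

*(b) For every disturbance, and all $i$ and $t$,*
$$|x_i(t)-x^*|\le26\cdot2^{-t/\tau}\|x(0)\|_\infty+26\operatorname{dist}(x^*,\Sigma)+202\,|w|_t.\tag{9}$$

*(c) For every disturbance and all $i\ne j$,*
$$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le640\,\kappa_\Sigma(d(i,j))\,|w|_{\lim}.\tag{10}$$
*If $|w|_{\lim}=0$, all states converge to one point of $\Sigma$.*

The proof rests on three lemmas. Call the network *sealed at level $k$* if $k_i\le k$ for all $i$ and all labels $c_i^k$ are equal.

**Lemma 2.** *Suppose the network is sealed at a level $k$ that is clean from then on. Then it stays sealed at $k$, and the entries $c_i^k,z_i^k$ never change again.*

*Proof.* By Lemma 1 and (6), every decoded level is at most $k$, and every first record is within $2^k+5\rho$ of the common label. If the decoded level is $k$, the neighbour is at level $k$, so its first record is within $5\rho$ of that label. Thus level $k$ is consistent for every agent, and nobody climbs above it. Entries at level $k$ are rewritten only by a descent from level $k+1$. ∎

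This lemma uses nothing about the lower levels except (5). The disturbance may control everything decoded there.

**Lemma 3.** *Suppose that during the averaging step no agent is marked and all bits are decoded correctly. Then $\omega^\top s$ is preserved. If the epoch is long, the step ends with $\max_is_i-\min_is_i\le0.1$ and $|s_i|\le1.5$ for all $i$.*

*Proof.* The first claim follows from (8) and $\omega^\top L(n)=0$.

Let the epoch be long. Then $|F_i|\le(4\ell+1)B\Delta\le\ell^2$, so a sweep moves each $s_i$ by less than $1/\ell$. Divide the line into cells $[h/\ell,(h+1)/\ell)$. An agent in the highest occupied cell has $q_i\ge q_j$ for all $j$ and all thresholds, so $F_i\le0$. No other agent can pass beyond that cell in one sweep. Hence the highest occupied cell never rises. Likewise the lowest never falls.

It follows that $|s_i|\le1.2+1/\ell$ throughout. Also, once the range $\max_is_i-\min_is_i$ is at most $0.05$, it stays at most $0.05+2/\ell\le0.1$.

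In a round with threshold $\theta$, the identity $\omega^\top L(n)=0$ gives
$$\sum_i\omega_is_i(L(n)q)_i=\sum_i\omega_i(s_i-\theta)(L(n)q)_i=-\sum_{i}\sum_{j\in\mathcal N_i(n)}\omega_ia_{ij}(n)\,|s_i-\theta|\,|q_i-q_j|.\tag{11}$$
Suppose the range exceeds $0.05$ at the start of a sweep. Then two consecutive values among the $s_i$ are separated by a gap of length $g\ge1/(20N)$. Since $g\ell\ge4$, the middle half of this gap contains at least $g\ell/4$ thresholds.

For each such threshold the bits are not all equal, so its block contains a link with $q_i\ne q_j$. That link contributes at most $-\mu g/4$ to (11). Summing over the sweep,
$$\sum_i\omega_is_iF_i\le-\mu g^2\ell/16\le-1.$$
The sweep therefore changes $V=\sum_i\omega_is_i^2$ by at most $-2\ell^{-4}+\ell^{-8}\ell^4=-\ell^{-4}$. Initially $V\le1.44$, so this cannot happen in all $2\ell^4$ sweeps. ∎

Say that an epoch *succeeds at level $k$* if all agents descend from $k$ to $k-1$, with equal labels $c_i^k$ and equal digits $m_i$, and the averaging step has preserved $\omega^\top s$. The network is then sealed at $k-1$, and all agents are at level $k-1$.

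**Lemma 4.** *Suppose that throughout an epoch the level $k$ is clean and no agent is above it.*

*(i) If some agent is at level $k$ during the epoch, then either the epoch succeeds at $k$ or some agent starts the next epoch at level $k$.*

*(ii) If the epoch is long and some agent starts it at level $k$, then it succeeds at $k$.*

*Proof.* (i) Suppose no agent starts the next epoch at level $k$. Let $A$ be the set of agents at level $k$ just before the descent step. It is nonempty, and its members are unmarked. They have therefore been at level $k$ since the end of the assembly step, while all other agents stayed below $k$.

If $A$ were a proper subset, an agent outside $A$ would observe a member of $A$ in the first block of the averaging step. By Lemma 1 and (7), it would climb to level $k$, a contradiction. So $A$ contains every agent.

All levels and bits after the assembly step are thus decoded correctly. By the last condition in (7), the labels at the ends of a link differ by at most $2^{k-1}+5\rho<2^k$. They are multiples of $2^k$, so by connectivity all labels are equal. Lemma 3 shows that $\omega^\top s$ is preserved.

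No bit changed in the last block of either poll. By strong connectivity, all final bits of each poll are therefore equal, and so are the digits. The epoch succeeds.

(ii) In each block of the assembly step, at least one more agent reaches level $k$ until all have done so. Since $\ell\ge N$, all are at level $k$ when that step ends, and by hypothesis none climbs later. Lemma 3 applies.

Each poll stops changing within $N-1$ blocks, so nobody is marked. The common digit $m$ satisfies $|m-\max_is_i|\le0.5$, and hence $|s_i-m|\le0.6$ for all $i$. Every agent descends, and (i) shows that the epoch succeeds. ∎

*Proof of Theorem 1.* We first count time. An epoch lasts at most $15\ell^5$ blocks. The first $e$ epochs therefore last at most
$$15\sum_{\nu\ge0}32^\nu\,\frac{e}{64^\nu}=30e$$
blocks, or $120Be$ time units. Let $\nu_0$ be the least integer with $2^{\nu_0}\ge\ell_0$. Every epoch whose index is a multiple of $64^{\nu_0}\le(2\ell_0)^6$ is long. So at least $p$ long epochs are complete by time $4+p\tau$.

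*Part (b).* Fix $t$ and $\rho>|w|_t$. By causality we may set $w=0$ after time $t$. For $t<6$ we have $|x_i(t)|\le\|x(0)\|_\infty+7\rho$, which suffices. Assume $t\ge6$.

Let $k_0$ be the least clean level, so $2^{k_0}\le80\rho$. Let $K$ be the maximum of $k_0$ and the initial levels. The network is initially sealed at $K$, with $z^K=\xi$. If $K>k_0$, some agent starts at level $K$, and $2^K\le4\|\xi\|_\infty$.

Apply Lemmas 2 and 4 repeatedly. Epochs succeed at levels $K,K-1,\dots,k_0+1$ in turn, and each success occurs no later than the next long epoch. Put $p=\lfloor(t-6)/\tau\rfloor$. By time $t-2$ the network has been sealed in this way at the level $k=\max\{k_0,K-p\}$. Since $2^{-p}\le4\cdot2^{-t/\tau}$,
$$2^k\le88\rho+16\cdot2^{-t/\tau}\|x(0)\|_\infty.\tag{12}$$

For $k\le l\le K$, let $c^l$ and $\zeta^l=\omega^\top z^l$ be the common label and the mean estimate from the time of this sealing at level $l$. Then $\zeta^K=\omega^\top\xi$. Consider the epoch that succeeds at level $l>k$, with digit $m$. The point $c=c^l+2^{l-1}m$ satisfies
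$$|c-\zeta^l|=2^{l-1}|m-\omega^\top s|\le0.6\cdot2^{l-1}.$$

Either no agent redirects or all do. In the first case, $\zeta^{l-1}=\zeta^l$. In the second case, $\operatorname{dist}(\zeta^l,\Sigma)>0.05\cdot2^l$, and all new estimates equal one point $\zeta^{l-1}\in\Sigma$. By (5),
$$|\zeta^{l-1}-\zeta^l|\le1.3\cdot2^l<26\operatorname{dist}(\zeta^l,\Sigma).$$
A redirection requires $\zeta^l\notin\Sigma$, so it occurs at most once in this sequence. Since $|\omega^\top\xi-x^*|\le2\rho$, we obtain
$$|\zeta^k-x^*|\le26\operatorname{dist}(x^*,\Sigma)+54\rho.\tag{13}$$

By (5) and (6), all set-points after the sealing lie within $1.6\cdot2^k$ of $\zeta^k$. Lemma 1 gives $|x_i(t)-\zeta^k|\le1.6\cdot2^k+7\rho$. Combine this with (12) and (13), and let $\rho$ decrease to $|w|_t$. This proves (9).

*Part (a).* If $x(0)=0$, nothing moves. Otherwise all levels are clean, and the preceding argument seals every level below the highest initial level $K$. By (5), the intervals $[c^k-2^k,c^k+2^k]$ are nested and shrink to a point $x^\circ\in\Sigma$. For $t\ge6$, both $x_i(t)$ and $x^\circ$ lie in the interval with $k=K-p$. The two bounds now follow from (12) and (13) with $\rho=0$. For $t<6$, use $|x^\circ|\le2^K\le4\|x(0)\|_\infty$. Each $\sigma\in\Sigma$ is attained from $x(0)=\sigma\mathbf 1$.

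*Part (c).* Assume $|w|_{\lim}<\infty$. Then $|w|_{[0,\infty)}<\infty$, so the initial seal bounds all levels from above for all time.

Now take $\rho>|w|_{\lim}$, and let $k_1$ be the least integer with $2^{k_1}>40\rho$. From some time on, Lemma 1 holds with this $\rho$, and all levels $k\ge k_1$ are clean. Earlier disturbances may have corrupted the stored entries, but (5) still holds.

Suppose some level above $k_1$ is occupied at arbitrarily late times, and let $k$ be the highest such level. Eventually nobody is above $k$. By Lemma 4, some late epoch succeeds at $k$. The network is then sealed at the clean level $k-1$. By Lemma 2, level $k$ is never occupied again, a contradiction.

Thus all levels are eventually at most $k_1$, and the labels $b_i=c_i^{k_1}$ are eventually constant. Let $(i,j)$ be a recurring link, and let $y$ be its first record in a late round. Applying (7) at the resulting level $k\le k_1$ of agent $i$ gives
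$$|y-b_i|\le2^{k+1}+2^{k_1}-2^k\le2\cdot2^{k_1}.$$
Also $|y-b_j|\le2^{k_1}+5\rho$. The labels are multiples of $2^{k_1}$, so $|b_i-b_j|\le3\cdot2^{k_1}$.

Choose $\sigma_i\in\Sigma$ with $|\sigma_i-b_i|\le0.7\cdot2^{k_1}$. Since $2^{k_1}\le80\rho$, (6) and Lemma 1 yield
$$\limsup_{t\to\infty}|x_i(t)-\sigma_i|\le143\rho,\qquad |\sigma_i-\sigma_j|\le352\rho\ \text{ on recurring links}.\tag{14}$$
For any two agents, apply (3) along a shortest path between them. This gives
$$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le\big(352\,\kappa_\Sigma(d(i,j))+286\big)\rho.$$
Since $\kappa_\Sigma\ge1$, (10) follows.

If $|w|_{\lim}=0$, then (14) holds for every $\rho>0$, with points depending on $\rho$. Each $x_i(t)$ is therefore Cauchy, with its limit in $\Sigma$. By (10), the limits coincide. ∎

## VII. Fundamental Limitations

**Theorem 2.** *On a network satisfying Assumption 1, consider any protocol under which every point of a set $\Sigma$ with at least two points is attainable. Its gain is at least $\kappa_\Sigma(D)$. This holds even if only the measurements of neighbours are disturbed.*

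*Proof.* Take a nonconstant sequence $\sigma_0,\dots,\sigma_D$ in $\Sigma$. Let $x^r(t)$ be a disturbance-free solution converging to $\sigma_r\mathbf 1$. Choose agents $o,o'$ with $d(o,o')=D$, and put $r(i)=d(o,i)$. Set $x_i(0)=x_i^{r(i)}(0)$ and $\delta_i=\epsilon_{ii}=0$. Whenever the link $(i,j)$ is present, set
$$\epsilon_{ij}(t)=x_j^{r(i)}(t)-x_j^{r(j)}(t).$$

The functions $x_i=x_i^{r(i)}$ solve the disturbed closed loop, because agent $i$ then receives exactly the measurements it receives in the solution $x^{r(i)}$. Hence $|x_o(t)-x_{o'}(t)|\to|\sigma_0-\sigma_D|$.

After a finite time only recurring links are present, and on these $|r(i)-r(j)|\le1$. So $|w|_{\lim}\le\max_r|\sigma_r-\sigma_{r-1}|$. The claim follows from (2) and (3). ∎

Together, Theorems 1 and 2 determine the least gain among protocols whose attainable set is a given closed $\Sigma\ni0$ with at least two points. On every network satisfying Assumption 1, it lies between $\kappa_\Sigma(D)$ and $640\,\kappa_\Sigma(D)$.

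**Remark 1.** Our algorithm may move agents that start in agreement. The size-independent constant in (9) requires this. Suppose that on a fixed graph a protocol leaves every consensus state at rest. Take $x^r\equiv r\rho\mathbf 1$ in the proof above. Then $|w|_t\le\rho$ for all $t$, yet some agent stays at least $D\rho/2$ away from $x^*$.

The next result shows that no other linear filter could remove the drift in [1]. Consider fixed undirected rings with unit weights, where each agent has a left and a right sensor. A *linear law* is one causal linear rule used by all agents on all rings. It may vary with time, have unlimited memory, and depend linearly on the agent's initial state. We require that, for each $t$, the state $x(t)$ be a bounded linear function of $x(0)$ and the continuous disturbances on $[0,t]$.

**Theorem 3.** *Suppose a linear law reaches average consensus on every ring when $w=0$. Then on the ring of three agents, started at $0$, some continuous disturbance of arbitrarily small amplitude makes the state unbounded.*

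*Proof.* Otherwise, by scaling, every bounded continuous disturbance has a bounded response. The uniform boundedness principle gives $g<\infty$ such that the response from $0$ on the three-agent ring is at most $g\|w\|_\infty$.

Let $f(t)$ be the common disturbance-free trajectory from $\mathbf 1$ on that ring. Then $f(t)\to1$ and $P=\sup_t|f(t)|<\infty$.

On the ring of $N$ agents, start from $x_r(0)=\cos(2\pi r/N)$ with $w=0$. The solution map is circulant, so $x_r(t)=\operatorname{Re}\big(\zeta(t)e^{2\pi\mathrm ir/N}\big)$ for a continuous function $\zeta$. We have $\max_r|x_r(t)|\ge|\zeta(t)|/2$. Hence $\zeta(t)\to0$ and $Z=\sup_t|\zeta(t)|<\infty$. Neighbouring states differ by at most $2\pi Z/N$.

Fix $r$, and start all three agents of the small ring at $x_r(0)$. Disturb their right sensors by $x_{r+1}-x_r$ and their left sensors by $x_{r-1}-x_r$. All three then follow $x_r(t)$. By linearity,
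$$|x_r(t)-x_r(0)f(t)|\le2\pi gZ/N.\tag{15}$$
Thus $Z/2\le P+2\pi gZ/N$, which gives $Z\le4P$ when $N\ge8\pi g$. Taking $r=0$ and $t\to\infty$ in (15) now yields $1\le8\pi gP/N$. This is false for large $N$. ∎

## VIII. Examples

We first quantify the conflict observed in [1]. Say that a protocol has *relative error at most $\eta$* if every disturbance-free solution converges to some $x^\circ\mathbf 1$ with $|x^\circ-x^*|\le\eta\|x(0)\|_\infty$. We read $1/0$ as $\infty$.

**Corollary 1.** *Let $0\le\eta\le1/2$. On every network satisfying Assumption 1, the infimum $\gamma^*(\eta)$ of the gains of protocols with relative error at most $\eta$ satisfies*
$$\tfrac1{12}\min\{D,1/\eta\}\le\gamma^*(\eta)\le C\min\{D,1/\eta\},$$
*where $C$ is an absolute constant.*

*Proof.* For the lower bound, put $n=\min\{D,\lfloor1/\eta\rfloor\}$. Let $\sigma_r$ be the limit from $r\mathbf 1$, for $0\le r\le n$. Then $|\sigma_r-r|\le\eta r\le1$. So the steps have length at most 3, while $\sigma_n-\sigma_0\ge n/2$. Theorem 2 gives gain at least $n/6\ge\min\{D,1/\eta\}/12$.

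For the upper bound, take $\Sigma=\mathbb R$ if $\eta=0$. Otherwise put $\lambda=\eta/26$ and
$$\Sigma=\{0\}\cup\{\pm(1+\lambda)^h:h\in\mathbb Z\}.$$
Then $\operatorname{dist}(x^*,\Sigma)\le\lambda|x^*|$, so Theorem 1(a) gives $|x^\circ-x^*|\le\eta|x^*|$.

Consider a nonconstant sequence in $\Sigma$ with longest step $g$. Each of its points is within $g$ of a different point of $\Sigma$, and so has modulus at most $g(1+\lambda)/\lambda\le27g/\eta$. Hence $\kappa_\Sigma(D)\le\min\{D,54/\eta\}$. Apply Theorem 1(c). ∎

Next consider gains that do not grow with the network. Sets with $\sup_d\kappa_\Sigma(d)<\infty$ are called *uniformly disconnected* [15].

**Corollary 2.** *Suppose one causal rule, used by all agents on all fixed rings, has gain at most $\gamma$ on each of them, where $\gamma>1$. Let $\Sigma$ be the closure of the set of values attainable on some ring. Then $\Sigma$ has at most one point or is uniformly disconnected, and*
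$$\dim_H\Sigma\le s(\gamma):=\frac{\log2}{\log\big(2\gamma/(\gamma-1)\big)}<1.$$
*Conversely, every closed uniformly disconnected set containing $0$ and another point is the attainable set of an algorithm whose gain is bounded over all networks satisfying Assumption 1 with a given $B$. Dimension $s(\gamma)$ is achieved with gain at most $640\gamma$.*

*Proof.* A solution on a ring repeats periodically to a solution on any ring whose size is a multiple. So any finitely many attainable values are attainable together on arbitrarily large rings. Theorem 2 and approximation give $\kappa_\Sigma(d)\le\gamma$ for all $d$.

It follows that, for $a<b$ in $\Sigma$, the set $\Sigma\cap[a,b]$ has a gap of length at least $(b-a)/\gamma$. Split $[a,b]$ at such a gap, and repeat on the two remaining intervals. With $s=s(\gamma)$ we have $2\big((1-1/\gamma)/2\big)^s=1$. By concavity, splitting does not increase the sum of the $s$-th powers of the lengths. The lengths tend to zero, so $\dim_H\Sigma\le s$.

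The converse is Theorem 1. For the last claim, use the Cantor set obtained from $[0,1]$ by repeatedly removing middle fractions $1/\gamma$. It has dimension $s(\gamma)$. A sequence joining two of its points must cross the middle gap of the smallest construction interval containing both. Hence $\kappa_\Sigma(d)\le\gamma$ for all $d$. ∎

Finally, take $\Sigma=\mathbb R$. Without disturbances the agents converge exponentially to $x^*$. Under bounded disturbances they approach an interval of radius $202\|w\|_\infty$ around $x^*$, however large the network is. Under disturbances of finite energy they reach exact agreement, at a point whose distance from $x^*$ is at most 202 times the largest $L_2$ norm of a component. The algorithm is the same in all three cases.

## IX. Conclusions

For agents that only measure states, the best asymptotic disagreement gain is determined, up to an absolute factor, by the diameter of the network and the geometry of the attainable values. Exact averaging costs a gain of order $D$, and a relative error $\eta$ reduces the cost to order $\min\{D,1/\eta\}$. Exponential convergence and bounded drift can be had at every point of this trade-off.

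The construction needs a common clock and a known connectivity window, and the graph may switch only between rounds. Its memory grows with the precision reached, and its time constant is a polynomial of high degree that we have not optimized. The recovery bound (10) is asymptotic and gives no uniform recovery time after a large disturbance. Removing the clock, obtaining such a recovery time, and finding the best rate compatible with the optimal gain are not settled here.

## References

[1] M. Zamani, I. Shames and V. Ugrinovskii, "Minimum-energy distributed consensus of uncertain agents," arXiv:1409.5515, 2014.

[2] D. B. Kingston, W. Ren and R. W. Beard, "Consensus algorithms are input-to-state stable," *Proc. American Control Conference*, 2005.

[3] G. Shi and K. H. Johansson, "Robust consensus for continuous-time multiagent dynamics," *SIAM J. Control Optim.*, vol. 51, 2013.

[4] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

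[5] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," arXiv:0805.0438, 2008.

[6] D. Bauso, L. Giarré and R. Pesenti, "Consensus for switched networks with unknown but bounded disturbances," arXiv:math/0612834, 2006.

[7] M. Shi, P. Tesi and C. De Persis, "Self-triggered network coordination over noisy communication channels," arXiv:1808.03943, 2018.

[8] R. Carli, F. Fagnani, P. Frasca and S. Zampieri, "Efficient quantization for average consensus," arXiv:0903.1337, 2009.

[9] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[10] P. Frasca, R. Carli, F. Fagnani and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[11] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," arXiv:1004.2102, 2010.

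[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[14] S. Biaz and J. L. Welch, "Closed form bounds for clock synchronization under simple uncertainty assumptions," *Inform. Process. Lett.*, vol. 80, 2001.

[15] G. David and S. Semmes, *Fractured Fractals and Broken Dreams*. Oxford University Press, 1997.
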